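# Exact Conditions for the Consistency of Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression tree uses the data to partition the input space, and then averages the responses in each leaf. The classical distribution-free theory allows such a tree $o(n/\log n)$ leaves. It handles unbounded responses by truncating the estimate or by demanding large leaves. We determine which of these restrictions are needed if consistency is to hold however the tree is chosen. We show that: (a) the exact budget is $o(n)$ leaves for axis-parallel trees in every dimension, and for oblique trees and all convex partitions in the plane; (b) the exact budget for oblique trees in dimension three or more is $o(n/\log n)$; (c) in dimension two or more, the estimation error of untruncated axis-parallel trees vanishes almost surely in $L^p$ for every design if and only if $\mathrm E|Y|^p\log(e+|Y|)<\infty$, and a finite $p$th moment is enough exactly when leaves must hold $\Omega(\log n)$ points; and (d) neither requirement in (c) is needed for intervals on the line or for cells taken from a fixed hierarchy.

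## 1. Introduction

A histogram estimate with cells fixed in advance needs only two things to be consistent for bounded responses. Its cells must shrink, and there must be $o(n)$ of them in each bounded region. Trees choose their cells after seeing the data, responses included, and the standard theory charges for this in two ways. The number of leaves must be smaller by a factor of $\log n$, and some safeguard must be added against large responses.

This article asks whether these costs are real. The answer depends on the shape of the splits and on the dimension, and in each case we give a condition which is both necessary and sufficient. The positive results hold almost surely and uniformly over trees, so they apply to any algorithm. Each negative result exhibits a single distribution, not depending on $n$, on which some sequence of trees fails. A particular algorithm may of course avoid those trees.

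### 1.1 Article overview

Section 2 counts the partitions which trees induce on a finite set. Its main results are a bound for convex partitions of the plane and a construction showing that no such bound holds for trees in three dimensions.

Section 3.1 derives the exact leaf budgets. Section 3.2 gives the exact moment and leaf-size conditions for axis-parallel trees, and Section 3.3 removes both for hierarchical cells. Section 3.4 applies the results to least squares trees, to CART and to a rule which splits the most visited cell.

### 1.2 Related works

Breiman et al. (1984, Chapter 12) prove risk consistency for trees whose leaf sizes grow faster than $\log n$. The sufficiency half of our Theorem 5(b) is a modest sharpening of this.

The closest work is that of Lugosi and Nobel (1996) and Nobel (1996). For bounded responses they show that it is enough for the number of cells, and the logarithm of the number of partitions induced on $n$ points, to be $o(n)$. This gives a budget of $o(n)$ for intervals on the line and $o(n/\log n)$ for trees. We use their criterion in Section 3.1. We know of no earlier result deciding when the logarithm is necessary.

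For unbounded responses, Györfi et al. (2002, Chapter 13) obtain strong universal consistency of data-dependent histograms after truncating the estimate. Hansmann et al. (2019) treat untruncated estimates for certain deterministic sequences of partitions. Scornet et al. (2015) and Klusowski and Tian (2024) analyse CART splits in additive models, assuming Gaussian or sub-Gaussian noise and losing logarithmic factors in the number of leaves. The latter paper also gives rates and lets the dimension grow, which we do not.

There is also relevant work on capacity. Leboeuf et al. (2020) bound the VC dimension of axis-parallel trees with $k$ leaves by $O(k\log(kd))$. Our count for these trees is elementary and may have been noticed before. Unions of $k$ half-spaces have VC dimension of order $k$ when $d\le3$. Csikós et al. (2019), building on Pach and Tardos (2013), showed that the order is $k\log k$ for fixed $d\ge4$. We borrow from these two papers the use of dyadic rectangles and the simulation of orthants by half-spaces. What we add is that the order in which a tree makes its cuts can take the place of the fourth coordinate.

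### 1.3 Formal framework

Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Fix $p\in[1,\infty)$ and assume throughout that $\mathrm E|Y|^p<\infty$. Write $\mu$ for the law of $X$, $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $m(x)=\mathrm E(Y\mid X=x)$. Let $N_n(A)=|\{i\le n:X_i\in A\}|$ and $\mu_n=N_n/n$. Logarithms are natural. The letter $C$ denotes a constant, depending at most on $d$, which may change between lines.

Let $P$ be a finite partition, let $P(x)$ be the cell containing $x$, and let $Z$ be an integrable function of $(X,Y)$. Define

$$\hat m_P[Z](x)=\frac{\sum_{i\le n}Z_i\,1\{X_i\in P(x)\}}{N_n(P(x))},\qquad m_P[Z](x)=\frac{\mathrm E\,Z\,1\{X\in P(x)\}}{\mu(P(x))},$$

with $0/0=0$. We omit $[Z]$ when $Z=Y$. The *estimation error* of a family $\mathcal P$ of partitions is

$$\Delta_n(\mathcal P)=\sup_{P\in\mathcal P}\|\hat m_P-m_P\|_p .$$

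Suppose $P_n\in\mathcal P_n$ is chosen from the data in any way. We say its cells *shrink* if $\mu\{x:\operatorname{diam}P_n(x)>\delta\}\to0$ almost surely for each $\delta>0$. In that case $\|m_{P_n}-m\|_p\to0$, because averaging over cells is a contraction on $L^p(\mu)$ and bounded uniformly continuous functions are dense. If also $\Delta_n(\mathcal P_n)\to0$ almost surely, then $\|\hat m_{P_n}-m\|_p\to0$ almost surely, which is *strong consistency*.

A *tree* starts from $\mathbb R^d$ and repeatedly splits a cell using an open or closed half-space. We consider four families of partitions with at most $k$ cells:

- $\mathcal O_k$, the *oblique* trees, which may use any half-spaces;
- $\mathcal A_k$, the *axis-parallel* trees, in which each split involves one coordinate;
- $\mathcal V_k$, the *convex* partitions, whose cells are finite intersections of open or closed half-spaces;
- $\mathcal C_k$, the partitions into members of an ordered class $\mathcal C$.

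A class $\mathcal C$ is *ordered* if every finite set can be listed so that each member of $\mathcal C$ picks out a consecutive block. Intervals on the line are ordered. So is any *hierarchy*, meaning a class in which any two members are nested or disjoint. We assume that an ordered class is either the class of intervals or a countable class of Borel sets. All suprema below are then universally measurable.

### 1.4 A motivating discussion

The usual logarithm comes from spending $\log n$ bits on each split. An axis-parallel tree can instead be described by how many sample points visit each leaf. These counts sum to $n$, so together they cost only about $k\log(n/k)$ bits, which is $o(n)$ whenever $k=o(n)$. For oblique trees the question is whether some equally economical description exists.

Unbounded responses raise a second difficulty. A leaf containing a very large response may have much more probability than its visit count suggests. We control this by describing only the leaves with large averages, at a cost governed by their own visit counts.

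## 2. The partitions induced by a tree

Let $G(\mathcal P,n)$ be the largest number of different partitions which members of $\mathcal P$ induce on a set of $n$ points. Put $\psi(k,n)=k\log(e+n/k)$. This function is increasing in $k$, and $\psi(k_n,n)=o(n)$ when $k_n=o(n)$.

### 2.1 Upper bounds

**Proposition 1.** *We have $\log G(\mathcal P,n)\le C\psi(k,n)$ when $\mathcal P$ is (a) $\mathcal A_k$, (b) $\mathcal C_k$, or (c) $\mathcal V_k$ with $d\le2$. In addition, (d) $\log G(\mathcal O_k,n)\le Ck\log(n+1)$.*

*Proof.* We use $\log\binom{n+k}{k}\le C\psi(k,n)$ throughout.

(a) Record the shape of the tree, the coordinate used at each split and the number of points in each leaf. Take the left child always to be the one with smaller coordinates. There are at most $(4d)^k\binom{n+k}{k}$ records. A record gives the number of points sent left at each node, and these must be the points at that node with the smallest values of the recorded coordinate. Working down from the root, we recover the partition.

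(b) A list of $n$ points can be cut into at most $k$ consecutive blocks in at most $\binom{n+k}{k}$ ways.

(d) There are at most $4^k$ shapes, and by Sauer's lemma at most $(n+1)^{d+1}$ outcomes of each split.

(c) The case $d=1$ is covered by (b). Let $S$ be a set of $n$ points in the plane, rotated so that their abscissae are distinct. A member of $\mathcal V_k$ divides $S$ into at most $k$ non-empty blocks $A_i$ whose convex hulls $K_i$ are disjoint. We will show that the blocks can be recovered from their restriction to $20k$ points.

For disjoint compact convex sets $K$ and $K'$, let $L(K,K')$ be the perpendicular bisector of a closest pair $u\in K$, $u'\in K'$. It strictly separates the two sets. It does not depend on the pair chosen, since $v=u-u'$ is the unique point of least norm in $K-K'$, while $u$ minimises $\langle\cdot,v\rangle$ over $K$ and $u'$ maximises it over $K'$.

A vertical line meets the hulls in disjoint segments. Call two hulls *neighbours* if their segments are consecutive on some vertical line. Two hulls which meet a common vertical line are separated by a non-vertical line, so they appear in the same order on every vertical line meeting both. Sweep a vertical line from left to right. The arrival of a hull creates at most two pairs of neighbours, and its departure creates at most one. There are therefore at most $3k$ such pairs.

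Form $R\subseteq S$ as follows. Include the leftmost and rightmost point of each block. For each pair of neighbours take a closest pair $(u,u')$, and include at most three points from each of the two blocks so that $u$ and $u'$ lie in their respective hulls. Then $|R|\le20k$.

Let $K_i^*$ be the hull of $A_i\cap R$. It lies in $K_i$ and has the same horizontal projection. On every vertical line the sets $K_i^*$ therefore appear in the same order as the sets $K_i$. For neighbours we also have $L(K_i^*,K_j^*)=L(K_i,K_j)$.

Now take any $s\in S$. The partition of $R$ tells us which hulls meet the vertical line through $s$, their order, and a line separating each consecutive pair. The position of $s$ among these lines identifies its block. So the partition of $R$ determines that of $S$.

It remains to count partitions of $R$ with disjoint hulls. Ajtai et al. (1982) proved that $r$ points in general position support at most $c_0^r$ crossing-free straight-line graphs, where $c_0$ is an absolute constant. A small enough perturbation puts $R$ in general position and keeps the hulls disjoint in all of the finitely many partitions concerned. Joining the points of each block from left to right then gives a crossing-free graph whose components are the blocks. Hence

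$$G(\mathcal V_k,n)\le\sum_{r\le20k}\binom nr c_0^r\le c_0^{20k}\binom{n+20k}{20k}.\qquad\blacksquare$$

### 2.2 A construction in three dimensions

We now show that oblique trees in $\mathbb R^3$ can realise every setting of a butterfly switching network.

Fix $t\ge1$ and put $K=2^t$. Identify strings in $\{0,1\}^t$ with the integers $0,\dots,K-1$, so that the strings with a given prefix $u$ form an interval $[\alpha(u),\beta(u)]$. An *item* is a triple $(j,u,b)$ with $1\le j\le t$, $u\in\{0,1\}^j$ and $0\le b<2^{t-j}$. There are $tK$ items. We place them at the distinct points

$$\big(4^{\alpha(u)},\ 4^{-\beta(u)},\ 4^{\,b2^j}\big).$$

For $x,y\in\{0,\dots,K-1\}$ define the half-space

$$H(x,y)=\{z:\ 4^{-x}z_1+4^{x}z_2+4^{-y}z_3<7/2\}.$$

At an item, each of the three terms is an integer power of $4$. So no item lies on the boundary, and $(j,u,b)\in H(x,y)$ exactly when $u$ is a prefix of $x$ and $b2^j\le y$.

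Call $\{y:\lfloor y/2^j\rfloor=b\}$ the *period* $(j,b)$. A *routing* is a choice of strings $x(0),\dots,x(K-1)$ such that every prefix of length $j$ occurs exactly once in every period $(j,b)$. The *path* of $y$ consists of the $t$ items $(j,u,\lfloor y/2^j\rfloor)$, where $u$ is the prefix of $x(y)$ of length $j$.

Given a routing, consider the tree with $K+1$ leaves which cuts off $H(x(0),0)$, $H(x(1),1),\dots$ in that order. The item $(j,u,b)$ is cut off by the least $y\ge b2^j$ for which $u$ is a prefix of $x(y)$. This is the unique such $y$ in period $(j,b)$. *The items in the leaf cut off at step $y$ are therefore exactly those on the path of $y$.*

**Lemma 2.** *Attach exchangeable integrable random variables $S_a$ to the items $a$. Then, for distinct items $a$ and $a'$,*

$$\mathrm E\max_{\text{routings}}\ \sum_{y}\Big|\sum_{c\in\operatorname{path}(y)}S_c\Big|\ \ge\ \frac{tK}{4}\,\mathrm E|S_a-S_{a'}|.$$

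*Proof.* Group the items into $tK/2$ *switches* $w=\{(j,u0,b),(j,u1,b)\}$. We choose the strings one bit at a time. Suppose the first $j-1$ bits have been chosen and satisfy the routing condition. Exactly two indices $y_w<y_w'$ in period $(j,b)$ then have prefix $u$, one from each half of the period. A sign $r_w$ decides their next bits. If $r_w=1$ then $y_w$ takes the first item of $w$ and $y_w'$ the second, and otherwise the reverse. Any choice of signs yields a routing.

Write the two values at $w$ as $M_w+\sigma_wD_w$ and $M_w-\sigma_wD_w$, with $D_w\ge0$ and $\sigma_w=\pm1$, tossing a fair coin for $\sigma_w$ if $D_w=0$. By exchangeability, the $\sigma_w$ are independent fair signs given $(M,D)$.

Draw further independent fair signs $\varepsilon_y$ and set $r_w=\varepsilon_{y_w}\sigma_w$. Then $y_w$ receives the value $M_w+\varepsilon_{y_w}D_w$ and $y_w'$ receives $M_w-\varepsilon_{y_w}D_w$. Therefore

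$$\sum_y\varepsilon_y\sum_{c\in\operatorname{path}(y)}S_c=\sum_w\Big(D_w+(\varepsilon_{y_w}+\varepsilon_{y_w'})M_w-\varepsilon_{y_w}\varepsilon_{y_w'}D_w\Big).$$

The index $y_w$ depends only on switches with smaller $j$. By induction on $j$, the $r_w$ are independent fair signs given $(M,D,\varepsilon)$. Hence $\varepsilon$ is independent of $(r,M,D)$. Since $y_w$ and $y_w'$ are distinct and determined by $r$, the expectation of the display is $\sum_w\mathrm ED_w$, which is the stated bound. $\blacksquare$

Take the $S_a$ to be independent fair signs. By Hoeffding's maximal inequality, two-coloured trees then realise at least $e^{tK/32}$ labellings of the $tK$ items. Sauer's lemma and Proposition 1 now show that the VC dimension of oblique decision trees with $k$ leaves has order $k$ for $d\le2$, and order $k\log k$ for each fixed $d\ge3$.

## 3. Consistency analysis

### 3.1 The number of leaves

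**Theorem 3.** *In each case below, $\Delta_n(\mathcal P_n)\to0$ almost surely for every distribution with bounded $Y$ if and only if the stated condition holds.*

*(a) For $\mathcal P_n=\mathcal A_{k_n}$ and any $d$: $k_n=o(n)$.*

*(b) For $\mathcal P_n=\mathcal O_{k_n}$ or $\mathcal V_{k_n}$ and $d\le2$: $k_n=o(n)$.*

*(c) For $\mathcal P_n=\mathcal O_{k_n}$ and $d\ge3$: $k_n=o(n/\log n)$.*

*If the condition fails, there is a distribution with $m=0$ for which $\Delta_n(\mathcal P_n)$ does not tend to zero in probability. The condition $k_n=o(n)$ is also sufficient for $\mathcal C_{k_n}$.*

*Proof. Sufficiency.* We follow Lugosi and Nobel (1996) and Nobel (1996). Assume $|Y|\le1$, and put $\nu_n(A)=n^{-1}\sum_{i\le n}Y_i1\{X_i\in A\}$ and $\nu=\mathrm E\nu_n$.

Consider the sets $U$ which are unions of cells of some $P\in\mathcal P_n$. They pick out at most $s_n=2^{k_n}G(\mathcal P_n,n)$ subsets of $n$ points, and $\log s_n=o(n)$ by Proposition 1. Symmetrisation and Hoeffding's inequality give, for $n\epsilon^2\ge8$,

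$$\Pr\big(\sup_U|\nu_n(U)-\nu(U)|>\epsilon\big)\le8s_ne^{-n\epsilon^2/32}.$$

The same bound holds for $\mu_n-\mu$. Separating the cells by the sign of the discrepancy and applying the Borel–Cantelli lemma, we get

$$\sup_{P\in\mathcal P_n}\sum_{A\in P}\big(|\nu_n(A)-\nu(A)|+|\mu_n(A)-\mu(A)|\big)\to0\quad\text{almost surely.}\tag{1}$$

If $\hat m_P=a$ on a cell $A$, then $|a|\le1$ and $a\mu_n(A)=\nu_n(A)$. That cell contributes $|a\mu(A)-\nu(A)|$ to $\|\hat m_P-m_P\|_1$, which is at most its term in (1). Boundedness gives convergence in $L^p$.

*Necessity in (a) and (b).* Suppose $k_n\ge\gamma n$ infinitely often. Let $X$ be uniform on $[0,1]^d$ and let $Y$ be an independent fair sign. Fix an odd integer $r\ge2/\gamma$, and cut along the first coordinate after every $r$th sample point. This gives at most $n/r+1$ leaves. On all but the last we have $|\hat m_P|\ge1/r$, and the probability of the last tends to zero.

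*Necessity in (c).* It is enough to take $d=3$. Suppose $k_n\ge\gamma n/\log n$ for all $n$ in an infinite set $\mathcal N$, where $0<\gamma\le1$. We nest copies of the construction of Section 2.2 to obtain one distribution which works for infinitely many $n$.

Start with $Q_0=1$ closed cube. Given $Q_{i-1}$ disjoint cubes at stage $i-1$, choose $n_i\in\mathcal N$ and let $t_i$ be the largest $t$ with $Q_{i-1}t2^t\le n_i$. By taking $n_i$ large we can arrange that

$$t_i\ge\max(i,\log n_i),\qquad 2^{t_i}\ge Q_{i-1},\qquad 7Q_{i-1}\le\frac{\gamma n_i}{2\log n_i}.$$

In the interior of each cube place a scaled and translated copy of the $t_i2^{t_i}$ items. Fix an axis-parallel tree with one item of the copy in each leaf and no item on a cutting plane. Surround each item by a closed cube of side at most $2^{-i}$. Take these cubes so small that they lie in the parent cube and avoid both the cutting planes and the boundaries of that copy's half-spaces $H(x,y)$.

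This gives $Q_i=Q_{i-1}t_i2^{t_i}$ cubes at stage $i$, and $1\le n_i/Q_i<4$. Let $X$ be the point obtained by choosing a child cube uniformly at every stage, and let $Y$ be an independent fair sign.

Write $n=n_i$, $t=t_i$ and $K=2^t$. The separating trees combine into a tree with one cube of stage $i-1$ in each leaf. Six further splits in each leaf make that cube a leaf itself. In $\lfloor\gamma Q_{i-1}/2\rfloor$ of these cubes, fixed in advance, apply the best routing from Lemma 2, where $S_a$ is the sum of the responses in the cube around item $a$. The resulting tree $P$ has at most

$$7Q_{i-1}+\frac{\gamma Q_{i-1}K}{2}\le7Q_{i-1}+\frac{\gamma n}{2t}\le k_n$$

leaves.

The $S_a$ are exchangeable. Also $|S_a-S_{a'}|=1$ whenever the two cubes hold exactly one sample point between them. So, for large $i$,

$$\mathrm E|S_a-S_{a'}|\ge\frac{2n}{Q_i}\Big(1-\frac2{Q_i}\Big)^{n}\ge e^{-8}.$$

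There are at most $Q_{i-1}K^2\le8^t$ possible paths. The number of sample points in the cubes of a given path is binomial with mean at most $4t$. It exceeds $16t$ with probability at most $e^{4(e-1)t-16t}\le e^{-9t}$. With probability tending to one, then, no path holds more than $16t$ points. Each path leaf has probability $t/Q_i$, so on this event

$$\|\hat m_P\|_1\ge\frac1{16Q_i}\sum_{\text{path leaves}}\Big|\sum_{c\in\text{path}}S_c\Big|.$$

The right side never exceeds $1/4$. Lemma 2 therefore gives $\liminf_i\mathrm E\|\hat m_P\|_1\ge\gamma e^{-8}/128$. Since $m_P=0$ and $\|\hat m_P\|_1\le\|\hat m_P\|_p\le1$, the result follows. $\blacksquare$

In the last construction every leaf of positive probability lies in a cube of side at most $2^{-(i-1)}$. Requiring the cells to shrink therefore does not prevent the failure.

### 3.2 Unbounded responses and axis-parallel trees

We begin with the standard truncation argument. Let $V^M=|Y|^p1\{|Y|>M\}$. By Jensen's inequality, replacing $Y$ with $Y1\{|Y|\le M\}$ changes $m_P$ by at most $(\mathrm EV^M)^{1/p}$ in norm. It changes $\hat m_P$ by at most $(\int\hat m_P[V^M]\,d\mu)^{1/p}$. The positive part of Theorem 3 therefore extends to $Y$ provided that

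$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_n}\int\hat m_P[V^M]\,d\mu=0\quad\text{almost surely.}\tag{2}$$

For $V\ge0$ and $\lambda>0$, the set $U_\lambda=\{\hat m_P[V]>\lambda\}$ is a union of cells which each contain a sample point. We have

$$\int\hat m_P[V]\,d\mu=\int_0^\infty\mu(U_\lambda)\,d\lambda,\qquad\int_0^\infty N_n(U_\lambda)\,d\lambda=\sum_{i\le n}V_i.\tag{3}$$

So we need to compare the probability of a union of leaves with its visit count.

**Lemma 4.** *Almost surely, for all large $n$, every union $U$ of $j$ leaves of an axis-parallel tree of any size, with $1\le j\le n$, satisfies*

$$n\mu(U)\le2N_n(U)+C\psi(j,n).$$

*Proof.* Any $j$ leaves can be separated from one another by an axis-parallel tree with $j$ leaves. To see this, use the split at their lowest common ancestor, and continue by induction on each side. Each chosen leaf is a box, so $2d$ further splits cut it out. Thus $U$ is a union of cells of a member of $\mathcal A_{(2d+1)j}$. By Proposition 1, the number $s$ of subsets which such sets pick out from $2n$ points satisfies $\log s\le C\psi(j,n)$.

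The relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993) states that

$$\Pr\big(\exists U:\ \mu(U)-\mu_n(U)>\epsilon\sqrt{\mu(U)}\big)\le4s\,e^{-n\epsilon^2/4}.$$

Outside this event $\mu(U)\le2\mu_n(U)+\epsilon^2$ for every $U$. Take $n\epsilon^2$ to be a large multiple of $\psi(j,n)$. Since $\psi(j,n)\ge\log n$, the failure probability is at most $4n^{-3}$. This is summable over $j\le n$ and over $n$. $\blacksquare$

Let $\mathcal A_{k,\ell}$ consist of those members of $\mathcal A_k$ in which every leaf holds at least $\ell$ of the $n$ sample points.

**Theorem 5.** *Suppose $d\ge2$ and $5\le k_n=o(n)$.*

*(a) Fix the law of $Y$. Then $\Delta_n(\mathcal A_{k_n})\to0$ almost surely for every joint distribution with this marginal if and only if $\mathrm E|Y|^p\log(e+|Y|)<\infty$.*

*(b) Fix integers $1\le\ell_n\le n$. Then $\Delta_n(\mathcal A_{k_n,\ell_n})\to0$ almost surely for every distribution with $\mathrm E|Y|^p<\infty$ if and only if $\liminf_n\ell_n/\log n>0$.*

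*Proof. Sufficiency in (a).* Put $V=V^M$ and $u=\mu_n(U_\lambda)$. The set $U_\lambda$ consists of at most $nu$ leaves, so Lemma 4 gives $\mu(U_\lambda)\le Cu\log(e/u)$. By concavity, $u\log(e/u)\le w+u\log(1/w)$ for every $w\in(0,1]$. Take $w=\delta/(1+\lambda)^2$ with $0<\delta<1$, and define the convex function

$$\Phi(v)=\int_0^v\big(\log(1/\delta)+2\log(1+\lambda)\big)\,d\lambda .$$

Integrating over $\lambda$, and then applying Jensen's inequality in each leaf, gives

$$\int\hat m_P[V]\,d\mu\le C\delta+C\int\Phi(\hat m_P[V])\,d\mu_n\le C\delta+\frac Cn\sum_{i\le n}\Phi(V_i).$$

The right side does not depend on $P$, and it converges almost surely to $C\delta+C\,\mathrm E\Phi(V^M)$. Under the moment condition, $\mathrm E\Phi(V^M)\to0$ as $M\to\infty$. Letting $\delta\to0$ proves (2).

*Sufficiency in (b).* Now $U_\lambda$ consists of $j\le N_n(U_\lambda)/\ell_n$ leaves, and $\psi(j,n)\le j\log(e+n)$. For large $n$, Lemma 4 therefore bounds $\mu(U_\lambda)$ by a constant multiple of $\mu_n(U_\lambda)$. Equation (3) and the strong law give (2).

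*Necessity.* Both examples use only the first two coordinates. Consider the segments

$$\Gamma_1=\{(s,-s):|s|\le1\},\qquad\Gamma_2=\{(3+s,3-s):|s|\le1\}.$$

For $|a|\le1$ and $-1\le b<b'\le1$, let $B=[a,3+b')\times[-a,3-b)$. This box meets $\Gamma_1$ only at $(a,-a)$, and it meets $\Gamma_2$ in the piece $b<s<b'$. It is a leaf of a tree with five leaves, whose other leaves contain the four remaining pieces of the two segments.

In both examples $\mu$ spreads probability $1/2$ uniformly over $\Gamma_2$. The middle half of $\Gamma_2$ contains $q=\lfloor n/(2\log n)\rfloor$ disjoint open pieces of probability $(\log n)/(2n)$. For large $n$, each is free of sample points with probability at least $n^{-2/3}$. Multinomial counts are negatively associated, so the probability that all are occupied is at most $(1-n^{-2/3})^q$, which is summable. Almost surely, then, one of the pieces is empty for every large $n$. We take it as $B\cap\Gamma_2$.

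For (a), spread the remaining probability uniformly over $\Gamma_1$, and let $Y$ be independent of $X$. Then $m_P=m=\mathrm EY$ almost everywhere. Suppose the moment condition fails. For $v\ge e$, every integer $n\in[v,v\log v)$ satisfies $n/\log n<v$, and so

$$\sum_{n\ge2}\Pr(|Y|^p>n/\log n)=\infty.$$

By the second Borel–Cantelli lemma, there are almost surely infinitely many $n$ with $X_n\in\Gamma_1$ and $|Y_n|^p>n/\log n$. For such $n$ choose $(a,-a)=X_n$. Then $X_n$ is the only sample point in $B$, and

$$\Delta_n(\mathcal A_{k_n})^p\ge\frac{\log n}{2n}\,|Y_n-\mathrm EY|^p.$$

Hence $\limsup_n\Delta_n(\mathcal A_{k_n})^p\ge1/2$ almost surely.

For (b), suppose $\liminf_n\ell_n/\log n=0$. Choose increasing $n_j$ such that $L_j=\max(\ell_{n_j},j)\le2^{-j-3}\log n_j$. Place atoms of probability $2L_j/n_j$ at distinct points $z_j$ in the middle half of $\Gamma_1$. Their total probability is at most $1/4$. Spread what remains uniformly over $\Gamma_1$. Let $Y=y_j=(n_j/\log n_j)^{1/p}$ when $X=z_j$, and let $Y=0$ otherwise. Then $\mathrm E|Y|^p=\sum_j2L_j/\log n_j<\infty$.

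At $n=n_j$ choose $(a,-a)=z_j$. The other four leaves each have probability at least $1/16$. By Chebyshev's inequality, applied to the atom and to the four outer quarters of the segments, all five leaves hold at least $\ell_n$ points with probability tending to one. On $B$ we then have $\hat m_P=y_j$, while $m_P\le4L_jy_j/\log n\le y_j/2$. So $\Delta_n(\mathcal A_{k_n,\ell_n})^p\ge2^{-p-1}$. $\blacksquare$

In both examples $\|\hat m_P-m\|_p$ also fails to vanish. The error comes from one leaf whose probability tends to zero, and subdividing the other leaves does not remove it.

### 3.3 Unbounded responses and ordered cells

The examples above work because one point lies in many boxes which are otherwise disjoint on the support of $\mu$. This cannot happen in an ordered class.

To exploit this we use the following lemma. It is a version, for monotone sets, of the forward and backward martingale argument of Aden-Ali et al. (2023). The proof is in the appendix.

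**Lemma 6.** *To each finite multiset $S$ of points assign a set $W(S)$, measurably, in such a way that adding a point to $S$ never enlarges $W(S)$. Suppose that every finite sequence $x_1,\dots,x_T$ has at most $b$ indices $s$ with $x_s\in W(\{x_{s'}:s'\ne s\})$. Then, for every $r\ge1$,*

$$\mathrm E\exp\big(r\,\mu(W(X_1,\dots,X_r))/7\big)\le e^{b}.$$

**Theorem 7.** *If $\mathcal C$ is ordered and $k_n=o(n)$, then $\Delta_n(\mathcal C_{k_n})\to0$ almost surely for every distribution with $\mathrm E|Y|^p<\infty$.*

*Proof.* By (2), it suffices to show that for integrable $V\ge0$,

$$\limsup_n\ \sup_P\int\hat m_P[V]\,d\mu\le168\,\mathrm EV\quad\text{almost surely,}\tag{4}$$

where $P$ ranges over all finite partitions into members of $\mathcal C$.

Let $r$ be a power of two. We treat all $n\in[2r,4r)$ together. Let $(I,J)$ be either

$$(\{1,\dots,r\},\{r+1,\dots,2r\})\quad\text{or}\quad(\{r+1,\dots,4r\},\{1,\dots,r\}).$$

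Let $f_I$ be $\hat m_P[V]$ computed with $V_i$ replaced by zero for $i\notin I$. The two functions $f_I$ sum to $\hat m_P[V]$. Condition on the observations indexed by $I$, and list them as $(z_i,v_i)$ with $v_1\ge v_2\ge\cdots$. If $v_1=0$ then $f_I=0$, so assume $v_1>0$.

For a vector $c=(c_1,\dots,c_q)$ of non-negative integers with $1\le q\le|I|$, put $|c|=\sum_i(c_i+1)$. Define $W_c(S)$ as the union of all $A\in\mathcal C$ which, for some $i\le q$, contain $z_i$ and at most $c_i$ points of $S$.

Adding points to $S$ cannot enlarge $W_c(S)$. Suppose $x_s\in W_c(\{x_{s'}:s'\ne s\})$. Then for some $i$, the point $x_s$ lies in a member of $\mathcal C$ which contains $z_i$ and at most $c_i+1$ terms of the sequence. For fixed $i$, such members pick out consecutive blocks through $z_i$ in a suitable listing of the points. Two of these blocks cover all the others. So Lemma 6 applies with $b=2|c|$.

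Let $X_J$ denote the points indexed by $J$. Summing over all lengths $q$, we have

$$\sum_ce^{-|c|}\le\sum_{q\ge1}(e-1)^{-q}<2.$$

By Markov's inequality, for any $\tau>0$, with conditional probability at least $1-2e^{-\tau}$,

$$r\,\mu(W_c(X_J))\le21|c|+7\tau\quad\text{for every }c.\tag{5}$$

Assume (5), and take any $n\in[2r,4r)$ and any $P$. The set $U_\lambda=\{f_I>\lambda\}$ is empty when $\lambda\ge v_1$. For $0<\lambda<v_1$, let $q(\lambda)$ be the number of $v_i$ exceeding $\lambda$. Every cell of $U_\lambda$ contains some $z_i$ with $i\le q(\lambda)$. Choose one such $i$ for each cell, and let $c_i$ be the number of points of $X_J$ in that cell. Set the remaining $c_i$ with $i\le q(\lambda)$ to zero. Then

$$U_\lambda\subseteq W_c(X_J),\qquad |c|\le N_n(U_\lambda)+q(\lambda).$$

Both terms in the last bound have integral over $\lambda$ at most $\sum_{i\in I}V_i$. Integrating (5) therefore gives

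$$r\int f_I\,d\mu\le42\sum_{i\in I}V_i+7\tau v_1 .$$

Fix $\epsilon>0$ and take $\tau=\epsilon r/v_1$. Adding the two choices of $I$, we obtain

$$\max_{2r\le n<4r}\ \sup_P\int\hat m_P[V]\,d\mu\le\frac{168}{4r}\sum_{i\le4r}V_i+14\epsilon .$$

Since $e^{-\epsilon r/v_1}\le\sum_{i\in I}e^{-\epsilon r/V_i}$, this fails with probability at most $8r\,\mathrm Ee^{-\epsilon r/V}$.

For $a>0$ we have $re^{-ra}\le2\int_{r/2}^re^{-sa}\,ds$. The failure probabilities therefore sum, over powers of two, to at most $16\,\mathrm EV/\epsilon$. The Borel–Cantelli lemma and the strong law give (4) on letting $\epsilon\to0$. $\blacksquare$

### 3.4 Application to some specific rules

For the first two examples take $p=2$. Define the training error and its population counterpart by

$$R_n(P)=\frac1n\sum_{i\le n}Y_i^2-\int\hat m_P^2\,d\mu_n,\qquad R(P)=\mathrm EY^2-\|m_P\|_2^2 .$$

If $k_n=o(n)$, then $|R_n(P)-R(P)|\to0$ almost surely, uniformly over $\mathcal A_{k_n}$. For bounded $Y$ this follows from (1) and Theorem 3. It extends to square-integrable $Y$ by truncation, since empirical and population averaging are contractions in the respective $L^2$ norms.

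We also have $R(P)=R^*+\|m_P-m\|_2^2$, where $R^*=\mathrm E(Y-m(X))^2$. The assumption that cells shrink can therefore be replaced by

$$\limsup_nR_n(P_n)\le R^*\quad\text{almost surely.}\tag{6}$$

**Example 1 (least squares trees).** Let $P_n$ minimise $R_n$ over $\mathcal A_{k_n}$, where $k_n\to\infty$ and $k_n=o(n)$. Comparison with fixed fine grids gives (6). By Theorem 5(a), the untruncated estimate is strongly consistent whenever $\mathrm EY^2\log(e+|Y|)<\infty$.

**Example 2 (CART).** Let $P_n$ be the CART tree of depth $D_n$. Let $g(x)=\sum_jg_j(x_j)$ be any additive function whose components have total variations summing to $T<\infty$. Klusowski and Tian (2024) prove the deterministic bound

$$R_n(P_n)\le\frac1n\sum_{i\le n}(Y_i-g(X_i))^2+\frac{T^2}{D_n+3}.$$

So (6) holds if $D_n\to\infty$ and $m$ lies in the $L^2(\mu)$ closure of such functions. CART is then strongly consistent provided $2^{D_n}=o(n)$ and $\mathrm EY^2\log(e+|Y|)<\infty$. Nothing further is assumed about the design or the noise.

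**Example 3 (splitting the most visited cell).** Barker and Ras (2019) refine a partition of a state space by repeatedly halving its most visited cell, down to a fixed finest resolution. Consider this rule for regression on $[0,1)^d$, with the coordinates halved in cyclic order. Other designs can first be mapped into this cube by an increasing map of each coordinate. Among cells of depth less than $D_n$, split one holding the most sample points. Stop when there are $k_n$ cells or no cell is eligible.

Suppose a final cell $A$ has depth less than $D_n$. Then $k_n-1$ cells were split, and each held at least $N_n(A)$ points. Every point lies in at most $D_n$ split cells, so $\mu_n(A)\le D_n/(k_n-1)$.

There are finitely many cells of any fixed depth, and $\mu_n\to\mu$ on each. The cells therefore shrink if $D_n\to\infty$ and $k_n/D_n\to\infty$. They also belong to a fixed hierarchy. If in addition $k_n=o(n)$, Theorem 7 gives strong consistency in $L^p$ for every distribution with $\mathrm E|Y|^p<\infty$, without truncation or a minimum leaf size.

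### 3.5 Summary of results

| Partitions | Responses | Condition | Status | Result |
|---|---|---|---|---|
| Axis-parallel trees, any $d$ | Bounded | $k_n=o(n)$ | Exact | Theorem 3(a) |
| Oblique trees or convex partitions, $d\le2$ | Bounded | $k_n=o(n)$ | Exact | Theorem 3(b) |
| Oblique trees, $d\ge3$ | Bounded | $k_n=o(n/\log n)$ | Exact | Theorem 3(c) |
| Axis-parallel trees, $d\ge2$, $5\le k_n=o(n)$ | A given law | $Y\in L^p\log L$ | Exact | Theorem 5(a) |
| The same, with leaf size at least $\ell_n$ | All of $L^p$ | $\ell_n=\Omega(\log n)$ | Exact | Theorem 5(b) |
| Intervals or a hierarchy | All of $L^p$ | $k_n=o(n)$ | Sufficient | Theorem 7 |

## 4. Conclusion

The logarithm in the classical leaf budget can be removed for axis-parallel trees and for all convex partitions of the plane. It cannot be removed for oblique trees in three or more dimensions. For unbounded responses, axis-parallel trees in two or more dimensions need a logarithm in either the moment condition or the leaf size, whereas hierarchical cells need it in neither.

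We have not determined the exact conditions for untruncated oblique trees with unbounded responses. Their leaves can have many faces, so Lemma 4 does not apply, and the answer is likely to involve the depth of the tree.

## Appendix: Proof of Lemma 6

Put $F_s=\mu(W(X_1,\dots,X_s))$, $\xi_s=1\{X_s\in W(X_1,\dots,X_{s-1})\}$ and $\theta=1-1/e$. All sums and products below run over $\lfloor r/2\rfloor<s\le r$, so that $\sum1/s\le1$.

We have $\mathrm E(e^{-\xi_s}\mid X_1,\dots,X_{s-1})=1-\theta F_{s-1}\le e^{-\theta F_{s-1}}$. Conditioning successively, starting from the largest $s$, gives

$$\mathrm E\exp\Big(\theta\sum F_{s-1}-\sum\xi_s\Big)\le1.$$

Now condition instead on the multiset $\{X_1,\dots,X_s\}$ and on $X_{s+1},\dots,X_r$. This fixes $\xi_{s+1},\dots,\xi_r$. By exchangeability, $\xi_s=1$ has conditional probability at most $b/s$. Conditioning successively in this way, starting from the smallest $s$, gives

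$$\mathrm E\exp\Big(\sum\xi_s\Big)\le\prod\Big(1+\frac{(e-1)b}{s}\Big)\le e^{2b}.$$

By the Cauchy–Schwarz inequality, $\mathrm E\exp(\frac\theta2\sum F_{s-1})\le e^b$. Monotonicity gives $\sum F_{s-1}\ge rF_r/2$, and $\theta/4>1/7$. $\blacksquare$
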